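# Function Emulation with Particles Drawn from the Posterior: Lower Bounds and Sharp One-Parameter Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The function emulation algorithms of Park and Haran fit a Gaussian process, with linear trend and Matérn-3/2 covariance, at $d$ particles taken from a pilot run. We ask how $d$ must grow with the data size $n$. We consider exponential families with independent observations on a finite set, a fixed uniform prior, independent posterior particles and maximum likelihood hyperparameters.

For one parameter, and exact or sufficiently accurate function values, we find the limit law of the total variation error of the emulated posterior. It is supported on $\{0,1\}$. If the range parameter is unrestricted, the threshold is $d\asymp\sqrt n/(\log n)^{3/2}$. If the range is capped at a multiple of the design width, the threshold is $\log d\asymp n^{1/3}$ for priors narrower than an explicit critical width, and $\log d\asymp n$ for wider priors. The last case occurs for the Erdős–Rényi graph. With $p$ parameters, the error tends to one for every fixed $d\ge p+2$.

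We also show that the best emulator based on exact values at posterior particles has worst-case error of order $d^{-2/(p+1)}$ over all finite exponential families with a uniform prior on a box, whatever the data size.

*Keywords: doubly intractable distributions; Gaussian processes; maximum likelihood; extreme values; exponential random graph models; minimax lower bounds*

## 1 Introduction

Many models for networks, lattice data and point patterns are specified by an unnormalised density $h(\mathbf x|\theta)$ whose normalising function $Z(\theta)$ cannot be computed. Under a uniform prior on $\Theta\subset\mathbb R^p$, the posterior is
$$\pi(\theta|\mathbf x)\propto L(\theta|\mathbf x)=h(\mathbf x|\theta)/Z(\theta),\qquad\theta\in\Theta .$$
Haran, Kang and Park (2026) review algorithms for such posteriors.

Park and Haran (2020) estimate $\log Z$ at $d$ particles from $N$ importance samples, interpolate by a Gaussian process, and run Markov chain Monte Carlo (MCMC) on the interpolant. Their general recommendation is to take the particles from a short pilot run of an approximate posterior sampler. For a fixed data set they bound the limiting error by $\epsilon(N)+\epsilon(d)$, and they leave the scaling of these terms open. They suggest $d=400$ for up to four parameters, and present the method as suited to large data sets with few parameters.

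In this manuscript we show that, under a fixed prior, large data sets are themselves an obstacle. For one-parameter exponential families with independent observations, we determine how many posterior particles are needed, with the range, sill and nugget all fitted by maximum likelihood. The answer lies between about $\sqrt n$ and $e^{\Theta(n)}$, according to whether the range is capped and how wide the prior is. This holds even when $Z$ is known exactly at the particles. We then find the best bound $\epsilon(d)$ that any emulator using only these particles and values can achieve uniformly over finite exponential families.

Section 2 describes the algorithm and related work. Section 3 states the results, and Section 4 applies them to a network model. Section 5 discusses their scope. Proofs are in the appendix.

## 2 Computational Methods

### 2.1 Function Emulation

Given draws $\mathbf x_1,\dots,\mathbf x_N$ from the model at a reference value $\tilde\theta$, put
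$$\widehat Z_{IS}(\theta)=\frac1N\sum_{l=1}^N\frac{h(\mathbf x_l|\theta)}{h(\mathbf x_l|\tilde\theta)} .$$
The algorithm NormEm models the values of $\log\widehat Z_{IS}$ at particles $\theta^{(1)},\dots,\theta^{(d)}$ as a Gaussian vector with a linear trend and covariance
$$\sigma^2\Big(1+\frac{\sqrt3\,r_{ij}}{\phi}\Big)e^{-\sqrt3\,r_{ij}/\phi}+\tau^2 1_{\{i=j\}},\qquad r_{ij}=\|\theta^{(i)}-\theta^{(j)}\| .$$
All parameters are fitted by maximum likelihood, and the kriging predictor replaces $\log Z$ in the acceptance probability. We write $\widehat\pi_{GP}$ for the resulting stationary distribution.

Park and Haran display the trend without an intercept. We include one, because otherwise the fit depends on the arbitrary additive constant in $\log\widehat Z_{IS}$. Their second algorithm, LikEm, emulates $\log L$ instead. In an exponential family $\log h$ is affine in $\theta$, so the two algorithms coincide.

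Let $w$ be the diameter of the particle set. We consider two versions of the fit:

- The **free** fit allows every $\phi>0$.
- The **capped** fit requires $\phi\le c_*w$, for a constant $c_*\ge1$.

To our knowledge, for one parameter $c_*=2$ is the default in `DiceKriging` (Roustant et al., 2012), the package that Park and Haran used.

### 2.2 Error Bounds for Emulated Posteriors

Stuart and Teckentrup (2018) bound posterior error by emulator error. Teckentrup (2020) allows estimated hyperparameters in a compact set, and Kim and Sanz-Alonso (2024) treat designs that include random exploration. Closest to our setting, Helin et al. (2023) weight the emulator error by the true posterior, which motivates placing design points according to the posterior. These results hold the likelihood fixed, and their constants depend on it.

Holzmüller and Bach (2025) track the size of the log density, but for freely chosen evaluation points. Boland et al. (2018) and Bazahica et al. (2026) use precomputed grids for doubly intractable models.

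The danger of a non-decaying emulator is known in practice. It motivates the negative quadratic mean of Acerbi (2018), and Alawieh et al. (2020) report poor fits when training points are sampled from the current approximate posterior. Maximum likelihood for Gaussian processes with deterministic data is studied by Xu and Stein (2017) and Karvonen and Oates (2023). We know of no earlier result giving the number of posterior particles needed as a function of $n$.

## 3 Function Emulation with Particles from the Posterior

### 3.1 Outline

The particles cover a region of radius about $\sqrt{\log d/n}$. Far from it, the emulator returns to its fitted trend. Near the particles the trend lies below the maximum of the log-likelihood, but it has a small slope. If the trend rises above that maximum anywhere in $\Theta$, almost all the emulated mass moves away from the particles.

The slope has two parts. One is random and comes from the outermost particles. The other is deterministic and comes from the skewness of the likelihood. Under a cap, the second part grows with $d$ at the same rate as the depth of the trend, so more particles do not remove it. This produces the exponential lower bound.

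### 3.2 Assumptions and Notation

**Assumption 1.** The model consists of $n$ independent observations in a fixed finite subset of $\mathbb R^p$, not contained in a hyperplane, with $h(\mathbf x|\theta)=\exp(\theta'\sum_jx_j)$. Thus $\log Z(\theta)=nb(\theta)$ for a fixed function $b$. The prior is uniform on a fixed box $\Theta$. The data are regarded as fixed, and the maximum likelihood estimate $\hat\theta$ converges to an interior point $\theta_0$.

**Assumption 2.** The particles are independent draws from $\pi(\cdot|\mathbf x)$.

**Assumption 3.** The $N$ importance samples are exact independent draws at $\tilde\theta=\hat\theta$, independent of the particles. The case $N=\infty$ means that exact values of $Z$ are used.

Assumption 2 describes an ideal pilot run. We write $\Delta=\|\widehat\pi_{GP}-\pi\|_{TV}\in[0,1]$.

For $p=1$, write $\Theta=[\theta_0+z_-,\theta_0+z_+]$ with $z_-<0<z_+$. Put $\mathcal I=b''(\theta_0)$, $\gamma=b'''(\theta_0)/\mathcal I$, $\kappa_*=\sqrt3/(2c_*)$, and
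$$A(\kappa)=\frac{6+6\kappa+\kappa^2}{3\kappa(2+\kappa)},\qquad B(\kappa)=\frac{60+30\kappa-2\kappa^3}{5(6+12\kappa+6\kappa^2+\kappa^3)} .$$
Define
$$(a_d,\mu)=\begin{cases}(3d/8,\ 0)&\text{free fit},\\[2pt] \Big(A(\kappa_*),\ \dfrac{\gamma B(\kappa_*)}{3A(\kappa_*)}\Big)&\text{capped fit},\end{cases}$$
and
$$T_n=\frac{a_d(2\log d)^{3/2}}{\sqrt{n\mathcal I}},\qquad \nu=\max(-\mu z_-,-\mu z_+).$$

The limit law involves one universal random variable. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$, and let $g_k=\log(\Gamma_{k+1}/\Gamma_k)$. Set
$$\Phi_g(x)=\frac{g(g+4x)}{4(g+3x)},\qquad \xi=\lim_{k\to\infty}\Phi_{g_1}\circ\cdots\circ\Phi_{g_k}(0),\qquad Y=-\log\Gamma_1-\xi .$$
Let $W$ be the difference of two independent copies of $Y$. It is symmetric, unbounded and has no atoms (Section A.4).

### 3.3 Theoretical Results

**Theorem 1.** *Let $p=1$ and suppose Assumptions 1 to 3 hold. Let $n,d\to\infty$ with $\log d=o(n)$ and $d^3\le N\le\infty$.*

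*(i) A maximum likelihood fit exists with probability tending to one. For any such fit, in probability, $\hat\phi/w\to c_*$ in the capped case and $\hat\phi/(dw)\to3\sqrt3/16$ in the free case. Between the extreme particles, the emulated log-likelihood equals the true one up to a constant and a uniform $o_P(1)$ error.*

*(ii) Suppose $T_n\to T\in[0,\infty]$, with $\nu\ne1$ if $T=\infty$. Then $\Delta$ converges in distribution to a variable with values in $\{0,1\}$. The probability of the value $0$ is*
$$\begin{cases}0,&T=0,\\ P\{\mu+1/z_-<W/T<\mu+1/z_+\},&0<T<\infty,\\ 1_{\{\nu<1\}},&T=\infty.\end{cases}$$

The emulator can therefore be uniformly accurate on a set of posterior probability tending to one, while $\widehat\pi_{GP}$ gives that set probability tending to zero.

**Corollary 1.** *Let $p=1$, $N\ge d^3$, and suppose Assumptions 1 to 3 hold. In (a) and (b), let $d\to\infty$ and $\log d=o(n)$. Limits of $\Delta$ are in probability.*

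*(a) For the free fit, $\Delta\to0$ if and only if $d(\log n)^{3/2}/\sqrt n\to\infty$. If this ratio tends to zero, then $\Delta\to1$.*

*(b) For the capped fit with $\nu<1$, $\Delta\to0$ if and only if $(\log d)/n^{1/3}\to\infty$. If this ratio tends to zero, then $\Delta\to1$.*

*(c) For the capped fit with $\nu>1$ and any $\varepsilon>0$, there are $c>0$ and $d_0$ such that*
$$P(\Delta>1-\varepsilon)\ge\tfrac12\qquad\text{whenever } d_0\le d\le e^{cn}.$$
*Conversely, there is $C$ such that $\Delta\to0$ if $d\ge e^{Cn}$ and $N=\infty$.*

A fixed number of particles fails in every dimension.

**Theorem 2.** *Suppose Assumptions 1 to 3 hold. Fix $p\ge1$, $d\ge p+2$ and $2\le N\le\infty$. For either fit, choose any Gaussian process parameters whose likelihood is at least half its supremum. Then $\Delta\to1$ in probability as $n\to\infty$.*

Letting the number of MCMC iterations grow in the bound of Park and Haran gives $\Delta\le\epsilon(N)+\epsilon(d)$. These results therefore limit any version of that bound that is uniform in the data size.

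### 3.4 The Best Emulator for These Particles

Let $\mathcal E_p$ be the class of posteriors from models $h(\mathbf x|\theta)=h_0(\mathbf x)e^{\theta'S(\mathbf x)}$ on finite sample spaces, with a uniform prior on a given box. Independence of the observations is no longer assumed, so exponential random graph and autologistic models are included. An *emulator* is any rule that maps the $d$ pairs $(\theta^{(i)},\log L(\theta^{(i)}|\mathbf x))$ to a distribution $\widehat\pi$.

The *concave envelope emulator* uses the smallest concave function that interpolates these pairs, with value $-\infty$ outside the convex hull of the particles. For $p=1$ this is the squeeze function of Gilks and Wild (1992). If the hull has no volume, the output is arbitrary.

**Theorem 3.** *Under Assumption 2, there are constants $c_p,C_p>0$, depending only on $p$, such that*
$$c_p\,d^{-2/(p+1)}\le\inf_{\text{emulators}}\ \sup_{\pi\in\mathcal E_p}E\|\widehat\pi-\pi\|_{TV}\le C_p\,d^{-2/(p+1)} .$$
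*The concave envelope emulator attains the upper bound.*

## 4 Applications

### 4.1 A Social Network Model

Consider the exponential random graph model whose only statistic is the number of edges, that is, the Erdős–Rényi model. Here $n$ is the number of dyads and $b(\theta)=\log(1+e^\theta)$. Suppose the observed edge density tends to $0.1$. Then $\theta_0=-\log9$ and $\gamma=0.8$.

For $c_*=2$ we have $A(\kappa_*)\approx2.780$, $B(\kappa_*)\approx1.174$ and $\mu\approx0.1127$. The prior interval $[-10,10]$ gives $\nu\approx0.88$, while $[-12,12]$ gives $\nu\approx1.10$.

### 4.2 Computational Complexity

The table gives the particle requirements for this model with exact function values.

| Emulator | Prior on $[-10,10]$ | Prior on $[-12,12]$ |
|---|---|---|
| Gaussian process, capped at $c_*=2$ | $\log d\asymp n^{1/3}$ | $\log d\asymp n$ |
| Gaussian process, free | $d\asymp\sqrt n/(\log n)^{3/2}$ | $d\asymp\sqrt n/(\log n)^{3/2}$ |
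| Concave envelope, error $\varepsilon$ | $d=O(1/\varepsilon)$ | $d=O(1/\varepsilon)$ |

The sum defining $Z$ has $2^n$ terms. With the wider prior, the capped fit needs at least a fixed power of that many particles.

## 5 Discussion

We have shown that the error of function emulation from posterior particles is not uniform in the data size. The cause is extrapolation, and it is easy to remove. In the setting of Theorem 1, restricting the chain to the interval spanned by the particles gives vanishing error however slowly $d$ grows. In any dimension, the concave envelope gives the optimal uniform rate without tuning.

Our results do not contradict the fixed-data theorem or the experiments of Park and Haran. Their network example uses a prior whose width is proportional to a standard error, which lies outside Assumption 1. Our bounds also concern the stationary distribution. A random walk started among the particles may stay there for a long time and return reasonable estimates.

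The sharp thresholds are proved only for $p=1$ and independent particles. For $p\ge2$ we prove that no fixed $d\ge p+2$ suffices, but the thresholds remain open. We have not analysed the alternative design of Park and Haran based on approximate Bayesian computation.

## Appendix

## A Proof of Theorem 1

### A.1 Kriging as a Variational Problem

Let $m\pm\rho$ be the extreme particles and put $t=(\theta-m)/\rho$. The particles become nodes $-1=t_1<\dots<t_d=1$. Let
$$\delta=\max\{d^{-1/2},\ \max_i(t_{i+1}-t_i)\},\qquad\kappa=\sqrt3\rho/\phi .$$
The cap is $\kappa\ge\kappa_*$, and $\kappa_*<1$. For $\sigma^2>0$, write the covariance matrix as $v(K_\kappa+\eta\mathbf I)$, where $K_\kappa$ is the matrix of the kernel $(1+\kappa|t|)e^{-\kappa|t|}/(4\kappa^3)$. The fit commutes with rescaling the data and with adding affine functions.

This kernel has Fourier transform $(\kappa^2+\omega^2)^{-2}$. Its squared reproducing kernel norm is therefore $\int_{\mathbb R}(g''^2+2\kappa^2g'^2+\kappa^4g^2)$. The integrand equals
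$$(g''+2\kappa g'+\kappa^2g)^2-(2\kappa g'^2+2\kappa^2gg'+2\kappa^3g^2)' .$$
Hence the least-norm extension of $g\in H^2[-1,1]$ is
$$g(\pm(1+x))=\{g(\pm1)(1+\kappa x)\pm g'(\pm1)x\}e^{-\kappa x},\qquad x\ge0. \tag{1}$$
Its squared norm is $\|g\|_\kappa^2=\int_{-1}^1g''^2+P_\kappa(g)$, where
$$P_\kappa(g)=\int_{-1}^1(2\kappa^2g'^2+\kappa^4g^2)+\sum_\pm(2\kappa g'^2\pm2\kappa^2gg'+2\kappa^3g^2)(\pm1)\ \ge0 .$$

We use the correspondence between kriging and splines (Kimeldorf and Wahba, 1971):
$$J_\kappa(y):=y'(K_\kappa+\eta\mathbf I)^{-1}y=\min_g\Big\{\|g\|_\kappa^2+\eta^{-1}\sum_i(y_i-g(t_i))^2\Big\}.$$
For $\eta=0$ the penalty is an interpolation constraint. We identify functions with their vectors of nodal values where needed.

The fitted trend $\hat\ell$ attains $Q_\kappa(y)=\min_{\ell\text{ affine}}J_\kappa(y-\ell)$. The predictor is $\hat\ell$ plus the minimising $g$ for $y-\hat\ell$, extended by (1). Profiling out the trend and $v$, maximum likelihood minimises
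$$G(\kappa,\eta)=Q_\kappa(y)\det(K_\kappa+\eta\mathbf I)^{1/d}.$$

Even and odd functions are orthogonal for $\langle\cdot,\cdot\rangle_\kappa$, and direct integration gives
$$\begin{aligned}\|1\|_\kappa^2&=4\kappa^3+2\kappa^4,&\langle t^2,1\rangle_\kappa&=4\kappa^2+4\kappa^3+\tfrac23\kappa^4,\\ \|t\|_\kappa^2&=4\kappa+8\kappa^2+4\kappa^3+\tfrac23\kappa^4,&\langle t^3-t,t\rangle_\kappa&=8\kappa+4\kappa^2-\tfrac4{15}\kappa^4 .\end{aligned}\tag{2}$$
Write $\alpha_f+\beta_ft$ for the orthogonal projection of $f$ on the affine functions, and $f^\circ$ for the residual. Put $q=1-t^2$. By (2), $q$ projects to $1-A(\kappa)$, and $t-t^3$ projects to $-B(\kappa)t$.

### A.2 The Fitted Trend

Define
$$|e|_*^2=\|e\|_\kappa^2+\eta^{-1}\sum_ie(t_i)^2,\qquad V_\pm=\sup\{e'(\pm1)^2:|e|_*\le1\}.$$

**Lemma 1.** *Let $\|f\|_{C^4}\le C_0$, $0<\kappa\le\kappa_1$, $\eta\le\delta^3$, and let $\delta$ be small. Let $\hat f$ be the predictor from the values of $f$, with trend $\hat\alpha+\hat\beta t$. With constants depending only on $C_0$ and $\kappa_1$,*
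$$\alpha_f=O(1/\kappa),\quad\beta_f=O(1),\quad\hat\alpha=\alpha_f+O(\delta/\kappa),\quad\hat\beta=\beta_f+O(\delta),$$
*and $Q_\kappa(f)=\|f^\circ\|_\kappa^2+O(\delta)$. On $[-1,1]$ we have $\hat f-f=O(\delta^2)$ and $\hat f'-f'=O(\delta)$. For $f=q$,*
$$\hat\beta=V_+-V_-+O(\delta^2).$$

*Proof.* Suppose $\int e''^2\le1$ and $|e(t_i)|\le\sqrt\eta$ for all $i$. Every point lies in an interval of length $3\delta$ whose outer thirds each contain a node. The mean value theorem and Cauchy–Schwarz give
$$\|e'\|_\infty\le C\delta^{1/2},\qquad\|e\|_\infty\le C\delta^{3/2}. \tag{3}$$

Put $M(f)=\|f''\|_{C^2}+\kappa\|f'\|_\infty+\kappa^2\|f\|_\infty$. Integration by parts gives
$$\langle f,e\rangle_\kappa=c_+(f)e'(1)-c_-(f)e'(-1)+O(M(f)\|e\|_\infty), \tag{4}$$
where $c_\pm(f)=(f''\pm2\kappa f'+\kappa^2f)(\pm1)$.

Let $U(f_1,f_2)$ be the inner product of the functionals $\langle f_1,\cdot\rangle_\kappa$ and $\langle f_2,\cdot\rangle_\kappa$ in the dual of the norm $|\cdot|_*$. By (3) and (4),
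$$|U(f_1,f_2)|\le CM(f_1)M(f_2)\,\delta. \tag{5}$$
Substituting $e=f-g$ and completing the square gives $J_\kappa(f)=\|f\|_\kappa^2-U(f,f)$. The optimal $e$ satisfies $|e|_*^2=U(f,f)$.

Since $\langle f,1\rangle_\kappa=O(\kappa^2)$ and $\langle f,t\rangle_\kappa=O(\kappa)$, the bounds on $\alpha_f$ and $\beta_f$ follow from (2). In particular $M(f^\circ)=O(1)$.

The correction $\ell_1=\hat\ell-\alpha_f-\beta_ft$ solves
$$\langle\ell_1,\ell\rangle_\kappa-U(\ell_1,\ell)=-U(f^\circ,\ell)\qquad\text{for all affine }\ell .$$
The orthonormal functions $1/\|1\|_\kappa$ and $t/\|t\|_\kappa$ have $M=O(\kappa^{1/2})$. In this basis the system has matrix $\mathbf I+O(\kappa\delta)$ and right side $O(\kappa^{1/2}\delta)$. This gives the bounds on $\hat\alpha$ and $\hat\beta$, and more precisely
$$\hat\beta-\beta_f=-U(f^\circ,t)/\|t\|_\kappa^2+O(\delta^2). \tag{6}$$

It follows that $M(f-\hat\ell)=O(1)$. So (5) gives the formula for $Q_\kappa$ and the bound $|f-\hat f|_*^2=O(\delta)$. The uniform error bounds follow from (3).

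For $q^\circ=A(\kappa)-t^2$, both $c_+$ and $c_-$ equal $c=-2-4\kappa+\kappa^2(A(\kappa)-1)$. Also $c_\pm(t)=\pm(2\kappa+\kappa^2)$. When (4) is inserted in $U(q^\circ,t)$, the cross terms between the two ends cancel, so
$$U(q^\circ,t)=c(2\kappa+\kappa^2)(V_+-V_-)+O(\kappa\delta^2).$$
Expanding shows that $c(2\kappa+\kappa^2)=-\|t\|_\kappa^2$. Now use (6) with $\beta_q=0$. ∎

### A.3 The Maximum Likelihood Estimates

**Lemma 2.** *Let the data be the values of $f$, where $\|f\|_{C^4}\le C_0$ and $f''\le-1/C_0$.*

*(a) There are $\kappa_1$ and $C$ such that, for small $\delta$, a maximum likelihood fit exists. Every such fit has $\hat\sigma^2>0$, $\hat\kappa\le\kappa_1$ and $\hat\eta\le Cd^{-2}\le\delta^3$.*

*(b) Suppose also that $\delta\to0$ and $\|f-q\|_{C^4}\to0$. Then $\hat\kappa\to\kappa_*$ for the capped fit, and $d\hat\kappa\to8/3$ for the free fit.*

*Proof of (a).* We use two classical inequalities for positive semidefinite $d\times d$ matrices (Horn and Johnson, 2013). Minkowski's is $\det(X+X')^{1/d}\ge\det X^{1/d}+\det X'^{1/d}$. Oppenheim's is $\det(X\circ X')\ge\det X\prod_iX'_{ii}$, where $\circ$ is the entrywise product.

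Put $D_\kappa=\det(K_\kappa)^{1/d}$. For $\kappa=1$, the conditional variance at $t_i$ given the earlier nodes is at most $(t_i-t_{i-1})^2/4$. The arithmetic–geometric mean inequality gives $D_1\le Cd^{-2}$. Also $G(1,0)\le CD_1$, because $Q_1(f)\le\|f\|_1^2$ in the norm $\|\cdot\|_\kappa$ with $\kappa=1$.

The correlation matrix $R_\kappa=4\kappa^3K_\kappa$ has spectral probability density $s_\kappa(\omega)=2\kappa^3/\{\pi(\kappa^2+\omega^2)^2\}$. Let $\kappa\ge1$.

- If $|\omega|\le\kappa$, then $(s_1*s_\kappa)(\omega)\le s_\kappa(0)\le4s_\kappa(\omega)$.
- If $|\omega|>\kappa$, then $(s_1*s_\kappa)(\omega)\le s_\kappa(\omega/2)+s_1(\omega/2)\le80s_\kappa(\omega)$.

Thus $80R_\kappa\succeq R_1\circ R_\kappa$. The two determinant inequalities give
$$\det(K_\kappa+\eta\mathbf I)^{1/d}\ge D_1/(80\kappa^3)+\eta,\qquad\kappa\ge1. \tag{7}$$

For any vector $u$ orthogonal to the affine vectors,
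$$Q_\kappa(f)\ge(u'f)^2/u'(K_\kappa+\eta\mathbf I)u .$$
First let $u$ be the second divided difference on nodes near $-\frac12,0,\frac12$. Then $|u'f|\ge c$. Also $u'K_\kappa u\le C$ for all $\kappa$, since $|u'g|\le C\|g''\|_{L^2}$. Therefore
$$Q_\kappa(f)\ge c/(1+\eta),\qquad G(\kappa,\eta)\ge c\eta/(1+\eta).$$
So $G(\kappa,\eta)\le G(1,0)$ forces $\eta\le Cd^{-2}$. The limit $\eta\to\infty$, which is the case $\sigma^2=0$, is excluded too.

Next let $u$ be the sum of $k$ such differences, with the triples shifted by $j/(4k)$ for $j=1,\dots,k$. For small $\delta$ the $3k$ nodes are at least $1/(8k)$ apart. Their correlation matrix has norm at most 2 once $\kappa\ge\kappa_1(k)\ge1$. Then $Q_\kappa(f)\ge ck/(\kappa^{-3}+\eta)$, with $c$ independent of $k$. By (7), $G(\kappa,\eta)\ge c'kD_1$. This exceeds $G(1,0)$ for a large fixed $k$.

Finally, for $\kappa\le1$ we have $K_\kappa\succeq K_1$, and the diagonal of $K_\kappa$ diverges as $\kappa\to0$. So for a fixed design $G\to\infty$ as $\kappa\to0$, uniformly over bounded $\eta$. A minimiser exists by continuity.

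*Proof of (b).* Fix $\eta=\hat\eta$, so that $\hat\kappa$ minimises $G(\cdot,\eta)$. We first show that
$$\log\det(K_\kappa+\eta\mathbf I)=\text{const}-4\log\kappa+O(\kappa),\qquad0<\kappa\le\kappa_1, \tag{8}$$
where "const" does not depend on $\kappa$ and the error is uniform in the design.

Use a basis of $\mathbb R^d$ that starts with the vectors $1$ and $t$. By the Schur complement formula, $\det J_\kappa$ is the determinant of its affine block times that of $Q_\kappa$ on the quotient by affine vectors. By (2) and (5), the first factor is
$$\|1\|_\kappa^2\|t\|_\kappa^2(1+O(\kappa\delta))=16\kappa^4e^{O(\kappa)}.$$

For the second factor, let $Q_0(y)=\min_g\{\int g''^2+\eta^{-1}\sum_i(y_i-g(t_i))^2\}$. Let $g_y$ be the minimiser minus its chord over $[-1,1]$. Then
$$Q_0(y)\le Q_\kappa(y)\le Q_0(y)+P_\kappa(g_y).$$
The linear functionals $y\mapsto g_y(t)$ and $y\mapsto g_y'(t)$ have $Q_0$-norm at most $C$. Summing over a $Q_0$-orthonormal basis of the quotient gives $\sum_jP_\kappa(g_{y_j})\le C\kappa$. Hence $0\le\log(\det Q_\kappa/\det Q_0)\le C\kappa$, which proves (8).

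By Lemma 1, $Q_\kappa(f)=\|q^\circ\|_\kappa^2+o(1)$ uniformly in $\kappa$. The function $\kappa\mapsto\|q^\circ\|_\kappa^2$ is continuous. It is strictly increasing, because the whole-line norm of a nonzero function is. From (2) and $\|t^2\|_\kappa^2=8+16\kappa+O(\kappa^2)$,
$$\|q^\circ\|_\kappa^2=8+12\kappa+O(\kappa^2). \tag{9}$$
With (8), this gives $\hat\kappa\to\kappa_*$ for the capped fit. For the free fit, comparison with $\kappa=1/d$ gives $\hat\kappa\to0$.

To find the rate, put $\tilde P_\kappa(g)=\min_{\ell\text{ affine}}P_\kappa(g-\ell)$. Let $\hat f_\kappa$ be the predictor, and let $\hat f_0$ be the minimiser defining $Q_0(f)$. Testing each minimisation with the other's minimiser gives
$$\tilde P_\kappa(\hat f_\kappa)\le Q_\kappa(f)-Q_0(f)\le\tilde P_\kappa(\hat f_0).$$
Both functions tend to $q$ in $C^1$. For $\hat f_\kappa$ this is Lemma 1. For $\hat f_0$ it follows from $Q_0(f)\le\int f''^2$ and (3).

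The seminorm $(\tilde P_\kappa/\kappa)^{1/2}$ is at most $C\|\cdot\|_{C^1}$, and $\tilde P_\kappa(q)=12\kappa+O(\kappa^2)$ by (9). So along any sequence $\kappa\to0$,
$$Q_\kappa(f)=Q_0(f)+(12+o(1))\kappa,\qquad Q_0(f)\to8 .$$
Using (8) again,
$$d\log G(\kappa,\eta)=\text{const}+(\tfrac32+o(1))\,d\kappa-4\log(d\kappa).$$
The function $\frac32x-4\log x$ has its unique minimum at $8/3$ and diverges at $0$ and $\infty$. Hence $d\hat\kappa\to8/3$. ∎

### A.4 The Extreme Particles

Put $y(\theta)=\log L(\hat\theta|\mathbf x)-\log L(\theta|\mathbf x)$, a convex function with $y''=nb''$. By Laplace's method, $\int e^{-y}d\theta\sim\sqrt{2\pi/(n\mathcal I)}$. Where $y=o(n)$ we have $|y'|\sim\sqrt{2n\mathcal Iy}$, and $|y'|$ increases away from $\hat\theta$. Changing variables gives
$$\pi\{\pm(\theta-\hat\theta)>0,\ y(\theta)>s\}\sim\frac{e^{-s}}{2\sqrt{\pi s}},\qquad s\to\infty,\ s=o(n).$$

Let $y_k^+$ and $y_k^-$ be the values of $y$ at the $k$th largest and $k$th smallest particles. Put $l_d=\log d-\log(2\sqrt{\pi\log d})$. The Poisson limit for rare events gives, jointly for finitely many $k$,
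$$y_k^\pm-l_d\Rightarrow-\log\Gamma_k^\pm, \tag{10}$$
with independent Poisson processes on the two sides.

Put $\rho_0=\sqrt{2\log d/(n\mathcal I)}$ and $\Lambda=nb''(m)\rho^2/2$. By (10), in probability,
$$\rho/\rho_0\to1,\qquad(m-\hat\theta)/\rho_0\to0,\qquad\Lambda/\log d\to1 .$$
Near both ends $|dy/dt|=2\Lambda(1+o_P(1))$. So the $k$th gap from either end, in $t$ units and multiplied by $2\Lambda$, converges jointly with (10) to $g_k^\pm=\log(\Gamma^\pm_{k+1}/\Gamma^\pm_k)$.

We also have
$$\Lambda\delta^2=o_P(1). \tag{11}$$
To see this, measure length in units of $n^{-1/2}$. On $\{y\le\log d-\log\log d\}$ the posterior density is at least $c(\log d)/d$. Cut this interval into $O(\sqrt{\log d}/\varepsilon)$ pieces of length about $\varepsilon$. Each is empty with probability at most $d^{-c\varepsilon}$. By (10), the extreme particles lie within $o_P(1)$ of the ends of the interval. So the largest gap is $o_P(1)$ in these units, which gives (11).

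**Lemma 3.** *For any possibly random $\kappa\le\kappa_1$ and $\eta\le Cd^{-2}$, we have $2\Lambda V_\pm\Rightarrow\xi^\pm$ jointly with (10). Here $\xi^\pm$ is formed from $\Gamma^\pm$ as in Section 3.2.*

*Proof.* On a gap of length $g$, with zero end values and end slopes $a$ and $a'$, the least value of $\int e''^2$ is $4(a^2+aa'+a'^2)/g$. Moreover
$$\min_{a'}\{4(a^2+aa'+a'^2)/g+a'^2/x\}=a^2/\Phi_g(x).$$

Let $\delta_1,\dots,\delta_k$ be the last $k$ gaps, counted from the right. Consider functions on these gaps that vanish at the $k+1$ nodes and have $\int e''^2\le1$. By induction, the largest value of $e'(1)^2$ is
$$\overline V=\Phi_{\delta_1}\circ\cdots\circ\Phi_{\delta_k}(\infty).$$
If $e'$ must also vanish at the innermost node, the largest value is $\underline V=\Phi_{\delta_1}\circ\cdots\circ\Phi_{\delta_k}(0)$.

A function of the second kind extends by zero to $[-1,1]$, and then $P_\kappa(e)=O_P(1/\Lambda)$. Hence $V_+\ge(1-o_P(1))\underline V$.

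Conversely, if $|e|_*\le1$, then $|e(t_i)|\le C/d$. Subtract the polynomial that interpolates $e$ at the last $k+1$ nodes. On these gaps it has $C^2$ norm $O_P(\Lambda^2/d)$. Hence $V_+\le\overline V+o_P(1/\Lambda)$.

Now $\Phi_g(x)$ is homogeneous of degree one in $(g,x)$, takes values in $[g/4,g/3]$, and is $\frac14$-Lipschitz in $x$. So the limit defining $\xi$ exists, and $2\Lambda\underline V$ and $2\Lambda\overline V$ have limits within $4^{-k}g_k^+$ of $\xi^+$. Let $k\to\infty$. The left end is treated in the same way. ∎

We can now check the properties of $W$. Write $Y=-\log\Gamma_2+g_1-\Phi_{g_1}(\xi')$, where $\xi'$ depends only on $\Gamma_2,\Gamma_3,\dots$. The variable $g_1$ is exponential and independent of these. Since $\partial\Phi_g/\partial g\le1/3$, the map $g\mapsto g-\Phi_g(\xi')$ is strictly increasing and unbounded. So $Y$, and hence $W$, is unbounded and has no atoms.

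### A.5 Approximation Error of the Importance Sampling Estimates

For $N<\infty$, let $H(\theta)=\widehat Z_{IS}(\theta)Z(\hat\theta)/Z(\theta)$. This is analytic in a fixed complex neighbourhood of $\theta_0$ and has mean one. For complex $z$ with $|z|=1.2\rho_0$,
$$\begin{aligned}E|H(\hat\theta+z)-1|^2&\le N^{-1}\exp\big[n\{b(\hat\theta+2\operatorname{Re}z)+b(\hat\theta)-2\operatorname{Re}b(\hat\theta+z)\}\big]\\&=N^{-1}e^{n\mathcal I|z|^2(1+o(1))}=N^{-1}d^{2.88+o(1)}\to0 .\end{aligned}$$
Cauchy's formula gives $H=1+o_P(1)$ uniformly on the disc of radius $1.1\rho_0$ about $\hat\theta$. Cauchy's estimates then show that, as a function of $t$,
$$\|\log H\|_{C^4[-1,1]}=o_P(1). \tag{12}$$

### A.6 Approximation Error of the Emulated Posterior

Put $F(t)=-y(m+\rho t)$. By Taylor's theorem and (12), the values supplied to the emulator are, up to a constant, those of
$$-\frac{y_1^++y_1^-}2+\frac{y_1^--y_1^+}2\,t+\Lambda f(t),\qquad f=q+\frac{\rho\,b'''(m)}{3b''(m)}(t-t^3)+r,$$
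where $\|r\|_{C^4}=O_P(\rho^2)+o_P(1/\Lambda)$.

Let $\hat F$ be the emulator. Lemma 2 applies, and $\hat\phi/w=\sqrt3/(2\hat\kappa)$. By Lemma 1, (11) and (12), $\hat F-F=o_P(1)$ uniformly on $[-1,1]$. This proves part (i).

From now on $\kappa=\hat\kappa$ and $A=A(\hat\kappa)$. Then $A/a_d\to1$ in probability, and $A-1\asymp A\asymp1/\kappa$. Given $\hat\kappa$ and $\hat\eta$, the trend $\alpha+\beta t$ of $\hat F$ is linear in the data. Applying Lemma 1 to each term of $f$ gives
$$\alpha=-\Lambda A(1+o_P(1)),\qquad\beta=\tfrac12W_n-\Lambda\rho\{\gamma B(\kappa)/3+o_P(1)\},$$
where, by Lemma 3,
$$W_n=(y_1^--2\Lambda V_-)-(y_1^+-2\Lambda V_+)+o_P(1)\Rightarrow W .$$
In particular $\beta=o_P(\Lambda)$. Since $2A\Lambda\rho/T_n\to1$,
$$\zeta_\pm:=\frac{\beta z_\pm}{\rho\Lambda A}=z_\pm\Big\{\frac{W_n(1+o_P(1))}{T_n}-\mu+o_P(1)\Big\}. \tag{13}$$

At the ends, $\hat F(\pm1)=-\Lambda(1+o_P(1))$ and $\pm\hat F'(\pm1)=-2\Lambda(1+o_P(1))$. So (1) gives
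$$\hat F(\pm(1+x))=\hat F(\pm1)\pm\beta x-e_0\{1-(1+\kappa x)e^{-\kappa x}\}-e_1xe^{-\kappa x}, \tag{14}$$
where on each side $e_0=\Lambda(A-1)(1+o_P(1))$ and $e_1=2\Lambda(1+o_P(1))$. Consequently, uniformly in $x\ge0$,
$$\hat F(\pm(1+x))=\pm\beta x-\Lambda A\{1+o_P(1)+O((1+\kappa x)e^{-\kappa x})\}. \tag{15}$$

The boundary of $\Theta$ is at $x=X_\pm=|z_\pm|\rho^{-1}(1+o_P(1))$, so $\pm\beta X_\pm=\Lambda A\zeta_\pm(1+o_P(1))$. The interval $[-1,1]$ has posterior probability $1-o_P(1)$, and $\int_{-1}^1e^{\hat F}dt$ is of order $\Lambda^{-1/2}$. Fix $\varepsilon>0$. The following two statements hold outside events of vanishing probability.

*If $\max\zeta_\pm>1+\varepsilon$, then $\Delta=1-o_P(1)$.* On the corresponding side, $\pm\beta x\ge(1+\varepsilon/2)\Lambda A$ on a fixed fraction of $[0,X_\pm]$. There $\kappa x\to\infty$, because $\beta=o_P(\Lambda)$. By (15), $\hat F\ge0$ on this set. Its length is of order $1/\rho\to\infty$, so $\widehat\pi_{GP}$ gives vanishing mass to $[-1,1]$.

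*If $\max\zeta_\pm<1-\varepsilon$ and $T>0$, then $\Delta=o_P(1)$.* By (15), there is a constant $M_\varepsilon$ such that $\hat F\le-\varepsilon\Lambda A/2$ wherever $\kappa x\ge M_\varepsilon$. Since $T>0$, we have $X_\pm=O_P(\Lambda A)$. This region therefore contributes
$$O_P(\Lambda A\,e^{-\varepsilon\Lambda A/2})=o_P(\Lambda^{-1/2})$$
to $\int e^{\hat F}dt$. Where $\kappa x\le M_\varepsilon$, (14) gives $\hat F\le-\Lambda/2-e^{-M_\varepsilon}\Lambda x$, which also contributes $o_P(\Lambda^{-1/2})$. The claim follows from part (i).

Finally, let $\varepsilon\to0$ and use (13) and the absence of atoms in $W$. For $T=0$, $\max\zeta_\pm\to\infty$ in probability. For $T=\infty$, $\max\zeta_\pm\to\nu$. For $0<T<\infty$, the limiting event $\max\zeta_\pm<1$ is $\mu+1/z_-<W/T<\mu+1/z_+$. ∎

## B Proof of Corollary 1

Every sequence has a subsequence along which $T_n$ converges in $[0,\infty]$. For finite $T$, the limiting probability of success is less than one, because $W$ is unbounded. For the free fit, $T_n$ tends to $0$ or $\infty$ exactly when $d(\log n)^{3/2}/\sqrt n$ does. For the capped fit the same holds with $(\log d)/n^{1/3}$. This proves (a) and (b).

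If $\nu>1$, the interval $(\mu+1/z_-,\mu+1/z_+)$ lies on one side of zero. Since $W$ is symmetric and unbounded, the limiting probability of success is below $\frac12$ for every $T\in[0,\infty]$. If the first claim of (c) were false, there would be counterexamples with $j\le d_j\le e^{n_j/j}$ for every $j$. A subsequence of these would contradict Theorem 1.

For the converse, the posterior density is at least $e^{-C'n}$ on $\Theta$ for some $C'>0$. Let $d\ge e^{(C'+2)n}$. With probability tending to one, every cell of a partition of $\Theta$ into lengths of order $e^{-n}$ contains a particle. Then $\delta=O(e^{-n})$.

Lemmas 2(a) and 1 apply to $F/n$ and give $\hat F-F=O(n\delta^2)$ on $[-1,1]$. The two remaining end intervals have length $O(e^{-n})$. On them $F'$ and $\hat F'$ are $O(n)$, by (1) and Lemma 1. So $\hat F-F\to0$ uniformly on $\Theta$. ∎

## C Proof of Theorem 2

Use coordinates $u=\sqrt n(\theta-\hat\theta)$, and put $\kappa=\sqrt3/(\phi\sqrt n)$. The particles converge in law to independent nondegenerate Gaussian vectors. Up to a constant, the function to be emulated converges jointly with them to

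- $-\frac12u'\nabla^2b(\theta_0)u$, if $N=\infty$;
- $-\log\sum_{l\le N}e^{u'\zeta_l}$, with independent nondegenerate Gaussian $\zeta_l$, if $N<\infty$.

The limit is analytic and almost surely not affine. Since $d\ge p+2$, the limiting particles are almost surely distinct and affinely spanning, and their data vector $y$ is not affine. For large $n$ we may therefore restrict to a compact set of such configurations, losing arbitrarily little probability. Constants below are uniform on this set.

Let $\Sigma=\sigma^2R_\kappa+\tau^2\mathbf I$ be the chosen covariance and $\ell$ the chosen trend. Put
$$Q=(y-\ell)'\Sigma^{-1}(y-\ell),\qquad s=\sigma^2\min(1,\kappa^3)+\tau^2 .$$
The spectral density of $R_\kappa$ is a constant times $\kappa^3(\kappa^2+\|\omega\|^2)^{-(p+3)/2}$. Hence $R_\kappa\succeq\kappa^3R_1$ for $\kappa\le1$. For $\kappa\in[1,\infty]$, compactness gives $R_\kappa\succeq c\mathbf I$. Thus $\Sigma\succeq cs\mathbf I$. The largest eigenvalue of $\Sigma$ is at least $\sigma^2+\tau^2$.

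Let $v\ne0$ be the ordinary least squares residual of $y$. The correlation at distance $r$ is $1-\kappa^2r^2/2+O(\kappa^3r^3)$. The first two terms contribute nothing to $v'R_\kappa v$, because $v$ is orthogonal to the affine vectors. Hence $v'\Sigma v\le Cs$, and so $Q\ge c/s$.

Comparing the likelihood with its value at $\Sigma=\mathbf I$ and $\ell=0$ gives
$$(d-1)\log(cs)+\log(\sigma^2+\tau^2)+Q\le\log\det\Sigma+Q\le C .$$
Since $\sigma^2+\tau^2\ge s$ and $Q\ge c/s$, this bounds $s$ above and away from zero. It then bounds $\sigma^2$ and $Q$.

By Cauchy–Schwarz, the predictor differs from $\ell$ by at most $\sigma\sqrt Q\le C$ everywhere. So $\widehat\pi_{GP}$ is within a bounded factor of a density proportional to $e^{\beta'\theta}$ on $\Theta$.

Consider the ball of radius $n^{-1/4}$ about $\hat\theta$. It has at least $cn^{1/4}$ disjoint translates in $\Theta$ in the direction of $\beta$, or in any direction if $\beta=0$. Under $e^{\beta'\theta}$, each translate has at least as much mass as the ball. So $\widehat\pi_{GP}$ gives the ball probability $O(n^{-1/4})$, while its posterior probability tends to one. ∎

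## D Proof of Theorem 3

### D.1 Approximation Error of the Concave Envelope

Write the posterior density as $e^{-V}$, with $V$ convex on $\Theta$. Let $\hat V\ge V$ be the largest convex function that agrees with $V$ at the particles. Both $\pi$ and $\widehat\pi$ have density at least $e^{-\hat V}$. So the error is at most $\Delta'=\int(e^{-V}-e^{-\hat V})$.

*The case $p\ge2$.* Put $a=2/(p+1)<1$. We use the following known bound. The convex hull of $k$ uniform points in any convex body misses an expected fraction at most $C_p(k+1)^{-a}$ of its volume. Ellipsoids are the worst case by Groemer (1974); for the rate, see Bárány and Larman (1988).

Let $K_s=\{V\le s\}$ and $v(s)=e^{-s}\operatorname{vol}K_s\le1$. The posterior is a mixture that gives weight $v(s)$ to the uniform law on $K_s$. So a Binomial$(d,v(s))$ number $k$ of the particles are uniform on $K_s$, and $\hat V\le s$ on their hull. Jensen's inequality gives $E(k+1)^{-a}\le(dv(s))^{-a}$. Therefore
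$$E\Delta'=\int e^{-s}E\operatorname{vol}(K_s\setminus\{\hat V\le s\})\,ds\le C_pd^{-a}\int v(s)^{1-a}ds .$$
Let $s_0=\min V$. Convexity gives $\operatorname{vol}K_{s_0+x}\le\max(1,x)^p\operatorname{vol}K_{s_0+1}$. So $v(s_0+x)\le e^{1-x}\max(1,x)^p$, and the last integral is bounded in terms of $p$.

*The case $p=1$.* We may assume $d\ge2$. Let $g(u)$ be the posterior density at its $u$th quantile, and put $u^*=\min(u,1-u)$. Since $g'(u)$ equals $-V'$ at that quantile, $g$ is concave. Hence $|g'(u)|\le g(u)/u^*$, and $g(u')\ge g(u)/2$ whenever $|u'-u|\le u^*/2$.

On the quantile scale the particles are uniform. Let $\lambda(u)$ be the length of the spacing containing $u$, so that $E\lambda(u)^2\le Cd^{-2}$. Call a spacing *bad* if it contains a point with $u^*<\max\{2\lambda(u),1/d\}$. The two end spacings are bad. Every point of a bad spacing has $u^*<3\lambda(u)+1/d$. By Chebyshev's inequality, the bad spacings have expected total length $O(1/d)$.

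Any other spacing, of length $\lambda$, has $\theta$-length at most $2\lambda/g(u)$ for each of its points $u$. On it, $\hat V-V$ is at most the $\theta$-length times the increment of $V'$. Its contribution to $\Delta'$ is therefore at most $2\lambda^2\int(-g''/g)\,du$, integrated over the spacing. Since $-g''/g\le-(g'/g)'$, these spacings contribute in expectation at most
$$Cd^{-2}\int_{1/d}^{1-1/d}\frac{-g''}{g}\,du\le Cd^{-2}\cdot2d .$$
Thus $E\Delta'=O(1/d)$.

### D.2 The Lower Bound

Take $\Theta=[-1,1]^p$. We reduce to the estimation of a uniform law on a convex body. Exact values of an analytic function could identify the body, so we mask them with a random perturbation.

Let $K=\{\theta:a_j'\theta\le r_j\text{ for all }j\}\subset\Theta$ be a polytope with nonempty interior, and let $U_K$ be its uniform law. Let $\omega_1,\dots,\omega_d$ be independent and uniform on $(0,\varepsilon e^{-d}/d)$. Consider
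$$Z(\theta)=1+\sum_{k=1}^d\omega_ke^{k\theta_1}+\sum_je^{\lambda(a_j'\theta-r_j)} .$$
This is the normalising function of a finite exponential family. If the observed state corresponds to the first term, then $L=1/Z$. Write $Z_\omega$ for $Z$ without its last sum, so that $1\le Z_\omega\le1+\varepsilon$. As $\lambda\to\infty$, the posterior converges in total variation to the law proportional to $1_K/Z_\omega$. This is within $\varepsilon$ of $U_K$.

The matrix $(e^{k\theta_1^{(i)}})_{i,k}$ is almost surely invertible, being of Vandermonde type. So adding the last sum to the $d$ values of $Z_\omega$ is equivalent to translating $\omega$. The translation tends to zero when all particles are interior to $K$, and translation is continuous in $L^1$. By dominated convergence, the joint law of particles and values converges in total variation to the law in which the particles have density proportional to $1_K/Z_\omega$ and the values are $Z_\omega(\theta^{(i)})$.

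Suppose an emulator has worst-case risk $R$. Given $d$ draws from $U_K$, generate $\omega$ independently, attach the values $-\log Z_\omega(\theta^{(i)})$, and apply the emulator. This estimates $U_K$ with risk at most $R+(d+1)\varepsilon$ for every polytope $K$. By approximation, the same holds for every convex body in $\Theta$.

We finish with the standard cap construction for convex sets (cf. Mammen and Tsybakov, 1995). For large $d$, the unit ball contains $k\asymp d^{(p-1)/(p+1)}$ disjoint caps, each of volume fraction $v=1/(4d)$, with $kv\le\frac12$. Remove each cap independently with probability $\frac12$.

Two bodies that differ in one cap give samples whose laws are within total variation $2vd=\frac12$. That cap has probability $0$ under one body and at least $v$ under the other. So any estimator misjudges the probability of each cap by at least $v/4$ on average. Summing over caps, its risk is at least $kv/8\asymp d^{-2/(p+1)}$.

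Let $\varepsilon\to0$. Small values of $d$ follow because the minimax risk is nonincreasing in $d$. ∎
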